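# The even component and universal dynamics in electrically coupled networks of identical neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The phase difference of two identical neurons joined by a weak gap junction responds only to the odd component of their interaction function. We ask what the even component makes possible in larger networks. Consider a real-analytic neuron model, with or without reset and instantaneous spikes, that has a stable, non-grazing spiking cycle. Suppose the even component is not constant and the odd component is not monotone over a period. We prove that, at any fixed and sufficiently weak conductance, every inward-pointing vector field on a ball of any dimension can be approximated in $C^1$, after rescaling, by the spike timing of a network on a locally attracting invariant manifold. The cells are identical, the junctions are identical and symmetric, and the degree is bounded independently of the target. Only the graph is chosen. For phase models whose interaction function is continuous or has a synchronizing jump, the two conditions are also necessary, among states in which neighbors are never in phase. Every damped resonate-and-fire neuron with such a cycle satisfies both conditions when its spike magnitude is zero or small. The graphs are built from large expanders, and we do not estimate their size.

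## 1 Introduction

An electrical synapse passes current in both directions and pulls two voltages together. Such synapses are therefore usually credited with producing synchrony [1]. Antiphase and other phase-locked patterns are known to occur as well [5, 18], but it is natural to expect that identical cells joined by identical resistors have a limited repertoire.

Chartrand, Goldman and Lewis [3] studied electrically coupled resonate-and-fire neurons [9] by splitting the interaction function into odd and even components. The odd component decides whether a symmetric pair synchronizes. The even component, which they traced to shear induced by the reset, has no effect on such a pair but changes the phase-locking of three cells. They left large networks open, and raised the possibility that a large even component supports particular functional states instead of merely opposing synchrony.

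We show that an even component of any size can support approximately any dynamics, provided the odd component is not monotone. We fix the neuron, a weak conductance and a sufficiently large degree bound. Every target vector field is then approximated on an attracting manifold by a suitable undirected, unweighted graph. The result concerns the full spiking network. For phase models that are continuous or have a synchronizing jump, it leads to a classification: away from coincidences between neighbors, the networks are gradient systems, or never contract volume, or are universal.

Non-odd coupling has long been known to destroy gradient structure [8, 17], and particular interaction functions produce chaos among identical oscillators [2]. The program of realizing arbitrary vector fields on invariant manifolds goes back to Smale [20] and was developed by Poláčik [15] and Vakulenko [22]. Related approximation theorems hold for recurrent networks [6] and networks of forced oscillators [12]. For diffusive coupling, the closest work we know is that of Nijholt, Pereira, Queiroz and Turaev [14], who obtain chaos from quiescent cells by choosing the coupling matrix and study which Taylor coefficients can occur on the center manifold. These results all adjust functions or real parameters. Here there are none to adjust, so the weights, the direction of influence and the separation of timescales must all come from the graph.

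Our construction uses large *assemblies* of cells, each an expander carrying a stable traveling wave. As in the collective phase description of Kori et al. [11], an assembly behaves as one oscillator. A junction between two assemblies acts weakly because its effect is shared among many cells, and the even component makes that action nonreciprocal. Two difficulties remain. The phase reduction must hold uniformly in network size. It must also be smooth, although the linearization of a spiking network generally depends on the firing order [21].

Section 2 defines the models and states the results. Section 3 gives the uniform phase reduction, and Section 4 applies it to assemblies. Section 5 uses the even component to build the target dynamics, proves the converse, and treats the resonate-and-fire neuron. The proofs for Section 3 are in the appendix.

## 2 Neuron models and main results

### 2.1 Hybrid models and electrical coupling

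A cell has state $x=(v,w)\in\mathbb R\times\mathbb R^{m-1}$, with $m\ge1$. On a finite simple graph, with $e=(1,0)$,

$$\dot x_i=f(x_i)+g\sum_{j\sim i}(v_j-v_i)\,e. \tag{2.1}$$

Cell $j$ fires when it crosses a patch $\mathcal T$ of the hyperplane $v=v_T$ from below. At that moment

$$x_j\mapsto\mathcal R(x_j),\qquad v_i\mapsto v_i+gM\quad(i\sim j). \tag{2.2}$$

The second rule is the effect of a $\delta$-function spike of magnitude $M\ge0$. As in [3], a cell does not respond to its own spike. Continuous models, such as conductance-based neurons, are the case $\mathcal R=\mathrm{id}$, $M=0$. Our assumption on the cell is the following.

**(C)** The isolated cell has a $T$-periodic orbit $\bar x$ that fires once per period, at $x_T=\bar x(T^-)$, with $\dot{\bar v}(T^-)>0$. The field $f$ is real analytic near the closure of this orbit, and $\mathcal R$ is $C^\infty$. The derivative $\Lambda$ at $x_T$ of the return map on $\mathcal T$ has spectral radius less than one.

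We take $\mathcal T$ to be a small neighborhood of $x_T$ in the hyperplane. The whole hyperplane serves equally well if the cycle meets it elsewhere only in transversal downward crossings. Indeed, the lags in Section 4 can avoid any finite set, so no spike need arrive at such a crossing.

Let $Z_v$ be the voltage component of the phase response curve (PRC) [3, 19]. The interaction function is

$$H(\phi)=\frac1T\int_0^TZ_v(t)\,[\bar v(t+\phi)-\bar v(t)]\,dt+\frac MT Z_v(T-\phi),\qquad 0<\phi<T, \tag{2.3}$$

extended periodically. It is smooth on $[0,T]$ but may jump at multiples of $T$. The associated phase model is

$$\dot\theta_i=\sum_{j\sim i}H(\theta_j-\theta_i). \tag{2.4}$$

Write $H=H_{odd}+H_{even}$ and $a(\phi)=2H_{odd}'(\phi)=H'(\phi)+H'(-\phi)$. The key condition is:

**(U)** On $(0,T)$, the function $H_{even}$ is not constant and $a$ takes both signs.

If $H$ is continuous on the circle and $H(0)=0$, as it is when $M=0$, then (U) says only that neither component vanishes identically.

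### 2.2 Realization of a vector field

The *return map* $\Phi$ of a spiking network sends the times and $w$-values of the cells' $n$th spikes to those of their next spikes, modulo a common time shift. For (2.4), we let $\Phi$ be the time-$h$ map modulo a common rotation.

A *target* is a $C^1$ vector field $F$ on the closed unit ball $\mathbb B\subset\mathbb R^d$, for any $d\geq 1$, with $x\cdot F(x)<0$ on the boundary.

**Definition.** A network on a connected graph *realizes $F$ within $\varepsilon$* if there are a compact set $\mathcal N$ with $\Phi(\mathcal N)\subset\operatorname{int}\mathcal N$, a $C^1$ embedding $\iota:\mathbb B\to\mathcal N$, a number $\eta\in(0,\varepsilon)$ and a field $\tilde F$ such that:

1. $\Phi(\iota(x))=\iota(x+\eta\tilde F(x))$ on $\mathbb B$, and $\|\tilde F-F\|_{C^1}<\varepsilon$;
2. every orbit in $\mathcal N$ approaches $\iota(\mathbb B)$ exponentially;
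3. along these trajectories adjacent cells never fire together or, for (2.4), never have equal phases.

**Theorem 1.** *Assume (C) and (U). There are $\Delta$ and $g_0>0$, depending only on the cell and on $M$, with the following property. For every $g\in(0,g_0)$, every target $F$ and every $\varepsilon>0$, the network (2.1)–(2.2) on some connected simple graph of degree at most $\Delta$ realizes $F$ within $\varepsilon$.*

**Theorem 2.** *Let $H$ be any $C^\infty$ function on $[0,T]$ with $H(0^+)\ge H(T^-)$. If (U) holds, there are $\Delta$ and $h>0$ such that (2.4) realizes every target, within every $\varepsilon$, on some graph of degree at most $\Delta$. If (U) fails, there are a planar target and an $\varepsilon>0$ for which no graph and no $h$ give a realization.*

For example, $H(\phi)=\cos\beta\sin\phi+\sin\beta\,(1-\cos\phi)$ with $|\beta|\le\pi/2$ is, up to scale, the family used for three cells in [3]. It is universal exactly when $0<|\beta|<\pi/2$.

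As $\varepsilon\to0$, the $\lceil t/\eta\rceil$th iterate of $x+\eta\tilde F(x)$ tends in $C^1$ to the time-$t$ map of $F$. The networks therefore inherit every feature that survives $C^1$ perturbation of that map. Examples are any finite number of hyperbolic sinks, normally hyperbolic attracting tori, and chaotic trapping regions with any prescribed number of uniformly expanding directions.

### 2.3 Resonate-and-fire model

The resonate-and-fire cell has

$$f(v,w)=\big(-\lambda(v-v_{eq})-w,\ (v-v_{eq})-\lambda w\big),\qquad\lambda>0,$$

with hard reset $\mathcal R=(v_R,w_R)$ or soft reset $\mathcal R=(v_R,w+\Delta w)$.

**Theorem 3.** *Consider a resonate-and-fire cell satisfying (C).*

*(a) $H_{even}$ is nonconstant for every $M\ge0$.*

*(b) Condition (U) holds for $M=0$ and for all sufficiently small $M$.*

*(c) With hard reset, (U) holds for every $M\ge0$ provided that $H'_{odd}(0^+)\ge0$ at $M=0$ and $\sin T+\lambda(e^{\lambda T}+\cos T)<0$.*

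The plateau example of [3] has $\lambda=0.1$, $v_T=0$, $v_R=w_R=1$ and $v_{eq}=-0.5$. Its period is $T\approx4.58$, and the two quantities in (c) are approximately $0.68$ and $-0.85$.

## 3 Phase reduction theory for large networks

### 3.1 The return map

Fix $\Delta\ge2$ and $r>0$, and label each vertex with a *nominal phase* $\varphi_i\in(0,T)$. The labeled graph is *admissible* if:

- its degrees are at most $\Delta$;
- on the circle, each $\varphi_i$ is at least $8r$ from $0$, and at least $8r$ from $\varphi_j$ for every other cell $j$ within graph distance three.

Let $B_R(i)$ be the induced ball of radius $R$. It is admissible and has at most $\Delta^{R+1}$ vertices.

A *rule* $\Psi$ assigns to each finite admissible graph $G$ and vertex $i$ a function $\Psi_i^G$ of variables attached to the vertices. It must respect isomorphisms and depend only on the component of $i$. Then

$$\Psi^G_i=\sum_{R\ge0}\Psi_{i,R},\qquad \Psi_{i,0}=\Psi_i^{B_0(i)},\quad\Psi_{i,R}=\Psi_i^{B_R(i)}-\Psi_i^{B_{R-1}(i)}. \tag{3.1}$$

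Derivatives of these terms are measured using the supremum norm on the variables.

We choose a Euclidean norm on $\mathbb R^{m-1}$ in which $\|\Lambda\|<1$. Below, $z_i=(\theta_i,\sigma_i)$ consists of the deviation of cell $i$ from its nominal phase and a rescaled deviation of $w$ at firing. The vector $\mathbf 1$ has all $\theta_i=1$ and all $\sigma_i=0$.

**Proposition 4.** *Assume (C), fix $\Delta$ and $r$, and let $h=gT$ be sufficiently small. On every finite admissible graph there are local coordinates $z$ for the network state, ranging over the box $\|z\|_\infty\le r$, in which the spike-to-spike map is*

$$\Phi(z)=z+\mathsf D\,V(z),\qquad V(z)=\big(P(\theta),\,(\Lambda-I)\sigma\big)+E(z). \tag{3.2}$$

*Here $\mathsf D(\theta,\sigma)=(h\theta,\sigma)$,*

$$P_i(\theta)=\sum_{j\sim i}H(\varphi_j-\varphi_i+\theta_j-\theta_i),$$

*and $E$ is a $C^2$ rule satisfying*

$$\sum_{R\ge0}\Delta^{R+1}\sup_{G,i}\|E_{i,R}\|_{C^2}\longrightarrow0\qquad(h\to0). \tag{3.3}$$

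*The map $V$ is invariant under shifts by multiples of $\mathbf 1$ and commutes with pullback under label-preserving coverings of graphs. Adjacent cells do not fire together during the step. The same statements hold, without $\sigma$, for the time-$h$ map of (2.4) with any $H$ smooth on $[0,T]$.*

The proof is in Appendices A.1–A.3. On infinite graphs we define $V$ by the series (3.1). Each cell lies in at most $\Delta^{R+1}$ balls of radius $R$, so (3.3) implies that $\|DE\|_{\ell^2\to\ell^2}\to0$ uniformly over all admissible graphs.

### 3.2 Attracting invariant graphs

We will twice use the following form of the graph transform [7], proved in Appendix A.4.

**Lemma 5.** *Let $\mathcal K$ be a closed Euclidean ball and $\mathcal U$ a closed ball in a finite-dimensional normed space. Let $x'=x+p(x,u)$, $u'=Y(x,u)\in\operatorname{int}\mathcal U$ be a $C^1$ map, defined for $x$ near $\mathcal K$ and $u\in\mathcal U$. Suppose that*

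$$\|\partial_xp\|,\ \|\partial_up\|,\ \|\partial_xY\|\le\kappa\delta,\qquad\|\partial_uY\|\le1-\kappa,$$

*where $0<\kappa\le1$ and $0<\delta\le1/10$. Then there is a $C^1$ map $\gamma:\mathcal K\to\operatorname{int}\mathcal U$ with $\|D\gamma\|\le2\delta$ such that, whenever $x,x'\in\mathcal K$,*

$$\|u'-\gamma(x')\|\le(1-\kappa/2)\,\|u-\gamma(x)\|. \tag{3.4}$$

## 4 Phase reduction of a network of assemblies

We assume (U) throughout this section and treat spiking networks and phase models together. We first choose a set of lags, then a large prime $q$ that fixes $\Delta$ and $r$, and then a small $h$. None of these depends on the target. Constants in estimates that display $q$ are independent of $q$. The symbol $o(1)$ refers to $h\to0$ with $q$ fixed.

### 4.1 Choice of lags

**Lemma 6.** *There is a finite set $\mathcal L=-\mathcal L$ of lags in $(0,T)\setminus\{T/2\}$, with negation taken modulo $T$, that has the following property. If $C^2$ functions $K_\alpha$, $\alpha\in\mathcal L$, have 2-jets at $0$ sufficiently close to those of $H(\alpha+\cdot)$, then:*

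*(L1) every vector in $\mathbb R^2$ is a nonnegative combination of the vectors $(K'_\alpha(0),K'_{-\alpha}(0))$;*

*(L2) some nonnegative combination $K$ of the $K_\alpha$ has $K'(0)=0\ne K''(0)$;*

*(L3) $K_\alpha(0)+K_{-\alpha}(0)\ne0$ for some $\alpha$.*

*Proof.* The convex cone generated by all vectors $(H'(\phi),H'(-\phi))$ is symmetric about the diagonal. It contains $\pm(1,1)$ because $a$ takes both signs. It contains a vector off the diagonal because $H_{even}$ is not constant. Hence it is the whole plane, and finitely many of the vectors generate it. This gives (L1).

Since $a$ takes both signs, so does $H'$. The ratio $H''/H'$ cannot be constant on $\{H'\ne0\}$, because a nonzero exponential cannot tend to zero at a finite point. There are therefore two lags at which $H'$ has opposite signs and $H''/H'$ has different values. The positive combination that cancels their slopes gives (L2).

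For (L3), take a lag at which $H_{even}\ne0$. All the conditions used are open. They thus persist under perturbation and allow the lags to avoid any finite set. ∎

Next choose $\phi_*\in(0,T)$ with $a(\phi_*)>0$, such that $2\phi_*,3\phi_*\not\equiv0$ and $\phi_*,2\phi_*\notin\mathcal L$ modulo $T$. For a short closed interval $\mathcal I$ around $\phi_*$, put $\mathcal I_\pm=\mathcal I\cup(-\mathcal I)$. Then $a>0$ on $\mathcal I$, and

$$\mathcal I\cap(-\mathcal I)=\emptyset,\qquad 0\notin \mathcal I_\pm+\mathcal I_\pm+\mathcal I_\pm,\qquad\mathcal L\cap\big(\mathcal I_\pm\cup(\mathcal I_\pm+\mathcal I_\pm)\big)=\emptyset. \tag{4.1}$$

By adjusting the length of $\mathcal I$, we also arrange that

$$H(\alpha)\Big/\int_{\mathcal I}a\ \notin\ \mathbb Z\setminus\{0\}\qquad(\alpha\in\mathcal L). \tag{4.2}$$

For a large prime $q$, round the lags in $\mathcal L$ symmetrically to multiples of $T/q$, and set

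$$S=\mathcal I\cap\tfrac Tq\mathbb Z,\qquad\Delta=2|S|+1,\qquad r=q^{-5/4},\qquad\Sigma=\sum_{s\in S}a(s)=\frac qT\int_{\mathcal I}a+O(1).$$

### 4.2 Assemblies and bridges

The $q$ phases $(k+\frac12)T/q$ are called *colors*. Let $\Gamma$ be the $2|S|$-regular graph joining each color $c$ to $c\pm s$ for $s\in S$. Its nontrivial Laplacian eigenvalues are

$$2\sum_{s\in S}\big(1-\cos(2\pi ls/T)\big),\qquad 1\le l<q.$$

Since $q$ is prime, the angles in each sum are distinct multiples of $2\pi/q$ modulo $2\pi$. Each eigenvalue is therefore at least a constant times $|S|^3/q^2$, which is of order $q$.

We use a theorem of Puder [16, Theorem 1.5]. For a fixed connected $D$-regular graph with $D\ge3$, the adjacency eigenvalues of a random $n$-sheeted cover that are not inherited from the base have modulus below $2\sqrt{D-1}+0.84$, with probability tending to one. Also, the expected number of cycles of each fixed length in a random cover is bounded in $n$. For all large $n$ we can therefore choose an $n$-sheeted cover $\Gamma_n$ of $\Gamma$ such that:

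- its Laplacian gap is at least a constant times $q$;
- for each fixed $R$, the fraction of its cells whose $R$-ball is a tree tends to one.

The universal covering tree satisfies the same lower bound for its Laplacian on all of $\ell^2$, since its adjacency norm is $2\sqrt{2|S|-1}$ [10].

An *assembly* is a copy of some $\Gamma_n$ or of this tree, with the colors as nominal phases. Let $G^0$ be a disjoint union of assemblies and put $J=DP^{G^0}(0)$. Every cell has one neighbor at each lag $\pm s$. Hence $J$ has diagonal entries $-\Sigma$, its row and column sums vanish, and

$$\langle\vartheta,J\vartheta\rangle=-\frac12\sum_{\text{edges }ij}a(\varphi_j-\varphi_i)\,(\vartheta_i-\vartheta_j)^2. \tag{4.3}$$

For each pair $\pm\alpha\in\mathcal L$, fix two colors that differ by $\alpha$ and stay away from $0$ as $q$ grows. A *bridge of lag $\alpha$* from $i$ to $j$ is an added edge between cells of these colors, with the color of $j$ ahead by $\alpha$. Read backward, it is a bridge of lag $-\alpha$. We move the nominal phase of $i$ by $H(\alpha)/\Sigma$ and that of $j$ by $H(-\alpha)/\Sigma$, in anticipation of the local effect of the bridge.

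Let $G$ be obtained from $G^0$ by adding finitely many bridges, whose endpoints are all at mutual distance greater than three in $G^0$. For large $q$, both graphs are admissible. To see this, consider a path of length at most three between distinct cells.

- If it uses no bridge, its ends have different colors by (4.1), and at most one end has been moved. By (4.2), their nominal phases differ by at least a constant times $1/q$, which exceeds $8r$.
- If it uses a bridge, it uses exactly one. By (4.1), the difference is then bounded away from zero independently of $q$.

On the box $\|\theta\|_\infty\le r$, the phase difference along each edge of $G^0$ is within $O(1/q)$ of its color difference. Each cell has $O(q)$ such edges and at most one bridge. Bounding absolute row and column sums gives $\|DP^G(\theta)-J\|_{\ell^2\to\ell^2}=O(1)$, however many bridges there are. With (4.3), this yields a constant $c_0>0$ such that, for large $q$,

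$$\langle\vartheta,DP^G(\theta)\vartheta\rangle\le-c_0q\,\|\vartheta\|_2^2 \tag{4.4}$$

whenever $\vartheta\in\ell^2$ has mean zero on each finite assembly. We take $c_0q\ge4$.

### 4.3 Collective phase response

On $\Gamma$ with $E=0$, the vector $V(0)$ is a multiple of $\mathbf 1$, and $DV(0)=J\oplus(\Lambda-I)$ has a simple zero eigenvalue. For small $h$, the implicit function theorem gives a traveling wave $z^*=o(1)$ with

$$V(z^*)=\Omega\mathbf 1.$$

Shift invariance gives $DV(z^*)\mathbf 1=0$. Let $\ell=\mathbf 1+o(1)$ be the corresponding left null vector, normalized so that its $\theta$-components have mean one.

Extend $z^*$ and $\ell$ to every assembly by color. The identity $V(z^*)=\Omega\mathbf 1$ passes to finite covers by pullback, and from these to the tree by (3.1) and (3.3). Put $L=DV^{G^0}(z^*)$. On each finite assembly $A$,

$$\sum_{i\in A}\ell_i\cdot(Lu)_i=0\qquad\text{for all }u. \tag{4.5}$$

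On a normal cover, $L^{\mathsf T}\ell$ is invariant under deck transformations, so it depends only on color. It is also orthogonal to every vector that depends only on color, because $L$ acts on those vectors as it does on $\Gamma$. Hence it vanishes. Any finite connected cover is covered by a finite normal one, and testing against pulled-back vectors proves (4.5) in general.

Now let $\psi=\sum_A\psi_A\mathbf 1_A$ shift each assembly separately, and define $W$ and $N$ by

$$W(\psi,u)=V^G(z^*+\psi+u)-\Omega\mathbf 1=Lu+N(\psi,u).$$

Because $V^{G^0}$ is invariant under these shifts,

$$N=\big[V^G-V^{G^0}\big](z^*+\psi+u)+\big[V^{G^0}(z^*+u)-V^{G^0}(z^*)-Lu\big]. \tag{4.6}$$

We work where $|\psi_A|\le r/4$, $\|u\|_\infty\le r/2$ and $\|u\|_2$ is bounded. Expand both brackets using (3.1), and write $\epsilon_R=\sup\|V_{i,R}\|_{C^2}$. The $R$th term of the first bracket is supported within distance $R$ of the bridges. The $R$th term of the second vanishes with its first derivative at $u=0$, and

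$$\sum_i\big|D^2V_{i,R}[u,u']\big|\le\epsilon_R\sum_i\|u\|_{\ell^2(B_R(i))}\|u'\|_{\ell^2(B_R(i))}\le\Delta^{R+1}\epsilon_R\|u\|_2\|u'\|_2.$$

Thus $L=\sum_R L_R$ and $N=\sum_RN_R$, where

$$\|L_R\|_{\ell^2\to\ell^2}+\|N_R\|_{C^2(\ell^2\to\ell^1)}\le C\Delta^{R+1}\epsilon_R. \tag{4.7}$$

The second norm includes derivatives in $\psi$. The right side is summable. The constant depends on the number of bridges and the bound on $\|u\|_2$, but not on the sizes of the assemblies. Second derivatives are continuous on infinite assemblies too, since only finitely many labeled $R$-balls occur.

### 4.4 Interaction function of a single bridge

Take two trees $A$ and $B$ with one bridge of lag $\alpha$ from $A$ to $B$. Set $\psi_A=-y/2$ and $\psi_B=y/2$, with $|y|\le r/2$.

**Lemma 7.** *For large $q$ and then small $h$, the equation $W(\psi,u)=0$ has a solution $u=U_\alpha(y)$ that is $C^2$ in $y$, with $\|U_\alpha\|_2\le r/4$. The function*

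$$K_\alpha(y)=\sum_{i\in A}\ell_i\cdot N_i(\psi,U_\alpha(y))$$

*equals $H(\alpha+y)+O(1/q)+o(1)$ in $C^2$. The corresponding sum over $B$ is $K_{-\alpha}(-y)$.*

*Proof.* First let $E=0$. Then $z^*=0$ and $\ell=\mathbf 1$, and we may take $\sigma=0$. Let $\mathsf d$ be the vector containing the two displacements of nominal phase. Then

$$W=J(\mathsf d+u)+Q(\mathsf d+u)+\mathsf b.$$

Here $Q$ is the Taylor remainder of $P^{G^0}$ after its linear term, so its second derivative from $\ell^2$ to $\ell^1$ is $O(q)$. The vector $\mathsf b$ contains the two values of $H$ contributed by the bridge.

At $u=0$, the diagonal term $-\Sigma\mathsf d$ cancels $\mathsf b$ up to $O(1/q)$. Thus $W(\psi,0)$ has $O(q)$ nonzero entries, each of size $O(1/q)$, and $\|W(\psi,0)\|_2=O(q^{-1/2})$.

By (4.4), for small $t$ the map $u\mapsto u+tW$ has Lipschitz constant at most $1-tc_0q/2$ on the ball $\|u\|_2\le r/8$. It preserves that ball, since $q^{-3/2}\ll r$. Its fixed point satisfies $\|U_\alpha\|_2=O(q^{-3/2})$. The inverse of $D_uW$ has norm $O(1/q)$, so differentiating $W=0$ twice gives $\|U_\alpha'\|_2,\|U_\alpha''\|_2=O(1/q)$.

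Now $N=J\mathsf d+Q(\mathsf d+U_\alpha)+\mathsf b$. The first term has finite support and sums to zero over $A$, because the columns of $J$ sum to zero. The second term and its first two $y$-derivatives have $\ell^1$ norm $O(q\cdot q^{-2})$. The third contributes $H(\alpha+y)+O(1/q)$ in $C^2$.

For small $h$, (3.3) and the estimates leading to (4.7) show that $W$ changes by $o(1)$ in $C^2(\ell^2\to\ell^2)$ and $N$ by $o(1)$ in $C^2(\ell^2\to\ell^1)$. The implicit function theorem then changes $U_\alpha$ and $K_\alpha$ by $o(1)$ in $C^2$. The last assertion follows by exchanging the names of the trees. ∎

We now fix $q$, and restrict $h$, so that these functions $K_\alpha$ satisfy (L1)–(L3).

### 4.5 Phase model for many bridges

Let assemblies $1,\dots,k$ be copies of $\Gamma_n$. Let assembly $0$, the reference, be $\Gamma_{\mu n}$ for an integer $\mu\ge1$. Fix integers $c^\alpha_{AB}=c^{-\alpha}_{BA}\ge0$, and add $c^\alpha_{AB}$ bridges of lag $\alpha$ from $A$ to $B$, allowing $A=B$. Choose the endpoints to have disjoint tree neighborhoods in $G^0$ whose radii tend to infinity with $n$. Call the resulting graph $G_n$. With $y_0=0$, define

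$$\mathcal V_A(y)=\sum_{B,\alpha}c^\alpha_{AB}K_\alpha(y_B-y_A)-\frac1\mu\sum_{B,\alpha}c^\alpha_{0B}K_\alpha(y_B),\qquad 1\le A\le k. \tag{4.8}$$

**Proposition 8.** *There is $h_0>0$, independent of $k$, $\mu$ and the $c^\alpha_{AB}$, such that the following holds for $h<h_0$. For large $n$, the return map of $G_n$ satisfies the hypotheses of Lemma 5 in suitable coordinates $(y,\tilde u)$, with $\mathcal K=\{|y|\le r/8\}$. On the resulting invariant graph it is*

$$y\mapsto y+\frac h{qn}\mathcal V^{(n)}(y),\qquad\text{where }\mathcal V^{(n)}\to\mathcal V\text{ in }C^1(\mathcal K).$$

*Proof.* **Coordinates.** Let $\tilde\ell=h\mathsf D^{-1}\ell=\mathbf 1+o(1)$. Let $\mathcal H$ be the space of vectors $u=(\vartheta,\sigma)$ with $\sum_{i\in A}\tilde\ell_i\cdot u_i=0$ for every $A$, with norm $\|u\|=\max(\|\vartheta\|_2,\|\sigma\|_2)$. Each state has a unique decomposition $z=z^*+\psi+u$ with $u\in\mathcal H$. After removing the common shift $h\Omega$, the map is

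$$\psi_A'=\psi_A+\frac{h\Theta_A}{|A|},\qquad u'=u+\mathsf DW-\sum_A\frac{h\Theta_A}{|A|}\mathbf 1_A, \tag{4.9}$$

where, by (4.5),

$$\Theta_A=\sum_{i\in A}\ell_i\cdot W_i=\sum_{i\in A}\ell_i\cdot N_i.$$

By (4.7), $\Theta_A$ is bounded in $C^2$ uniformly in $n$. The increment of $\psi$ is therefore $O(1/n)$, and the last term of (4.9) is $O(n^{-1/2})$, both in $C^2$. Only the differences $y_A=\psi_A-\psi_0$ enter $W$ and $\Theta$.

**Contraction.** Take $u=(\vartheta,\sigma)\in\mathcal H$ with $\|u\|=1$. Since $\tilde\ell=\mathbf 1+o(1)$, the Cauchy–Schwarz inequality shows that the orthogonal projection of $\vartheta$ onto vectors constant on each assembly has norm $o(1)$. By (4.4) and the bound on $DE$, the $\theta$-component of $(I+\mathsf D\,D_uW)u$ has squared norm at most

$$(1-8h)\|\vartheta\|_2^2+o(h).$$

Its $\sigma$-component has norm at most $\|\Lambda\|+o(1)$. These errors are uniform over all the graphs considered. There is thus one $h_0$ such that, for $h<h_0$ and throughout the box,

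$$\|(I+\mathsf D\,D_uW)u\|\le(1-2h)\|u\|\qquad(u\in\mathcal H). \tag{4.10}$$

From now on $h$ is fixed and $n\to\infty$.

**Superposition.** For each bridge of lag $\alpha$ from $A$ to $B$, restrict $U_\alpha(y_B-y_A)$ to the cells within distance $R$ of the bridge, and copy it onto $G_n$. Let $U_{n,R}(y)$ be the sum of these copies. We claim that

$$W(y,U_{n,R}(y))\to0,\qquad\Theta_A(y,U_{n,R}(y))\to\sum_{B,\alpha}c^\alpha_{AB}K_\alpha(y_B-y_A) \tag{4.11}$$

in $C^1$ on $|y|\le r/4$, as first $n\to\infty$ and then $R\to\infty$. Here $W$ is measured in $\ell^2$.

The curves $U_\alpha$, $U'_\alpha$ and $U_\alpha''$ have compact ranges in $\ell^2$, so their restrictions converge uniformly as $R\to\infty$. By (4.7), cutting the series for $L$ and $N$ after the $R$th term also causes errors that tend to zero, uniformly in $n$. After both truncations, the expressions vanish beyond distance $2R$ from the bridges and involve only their $3R$-neighborhoods. For large $n$ these neighborhoods are disjoint copies of those in Lemma 7. The truncated expressions are then exactly the sums of their one-bridge counterparts, which proves (4.11).

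Subtract from $U_{n,R}$ the multiples of the $\mathbf 1_A$ that place it in $\mathcal H$. For fixed $R$, this correction and its first two derivatives have $\ell^2$ norm $O(n^{-1/2})$. Letting $R$ grow slowly with $n$, we obtain maps $U_n(y)\in\mathcal H$ that are bounded in $C^2$ and satisfy (4.11).

**Invariant graph.** Put $u=U_n(y)+\tilde u$. Then (4.9) gives, in $C^1$,

$$\tilde u'=Y(y,\tilde u)=\tilde u+\mathsf DW(y,U_n(y)+\tilde u)+O(n^{-1/2}).$$

By (4.7), (4.10) and (4.11), there are numbers $e_n\to0$, with $e_n\ge 1/n$, such that

$$\|Y(y,0)\|\le e_n,\qquad\|\partial_yY\|\le e_n+C\|\tilde u\|,\qquad\|\partial_{\tilde u}Y\|\le1-h.$$

The ball $\|\tilde u\|\le2e_n/h$ is mapped into its interior, and for large $n$ the corresponding states lie in the box. Lemma 5 applies with $\kappa=h$ and $\delta=O(e_n)$. It gives a graph $\gamma$ that tends to zero in $C^1$. On this graph the increment of $y_A$ is $\frac h{qn}(\Theta_A-\Theta_0/\mu)$. Since $\Theta$ is bounded in $C^2$, (4.11) gives the stated limit. ∎

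## 5 Network dynamics: effect of the even component

### 5.1 Quadratic vector fields

Call a field on $\{|y|\le r/8\}$ *attainable* if it is a $C^1$ limit of positive multiples of fields (4.8). By Proposition 8, for each attainable $\mathcal V$ there are networks with reduced maps $y+\eta\tilde{\mathcal V}(y)$, where both $\eta>0$ and $\|\tilde{\mathcal V}-\mathcal V\|_{C^1}$ are arbitrarily small.

Rational approximation allows any real weights $c^\alpha_{AB}\ge0$. Approximating by positive rationals makes the graphs connected.

Take $\alpha$ as in (L3). Bridges of this lag within assembly $A$ add $c_{AA}^\alpha[K_\alpha(0)+K_{-\alpha}(0)]$ to $\mathcal V_A$. Setting $c^\alpha_{00}=\mu c$ subtracts $c[K_\alpha(0)+K_{-\alpha}(0)]$ from every component. Together these produce any constant vector. Letting $\mu\to\infty$ removes the other effects on the reference. Every field

$$\mathcal V_A(y)=b_A+\sum_{B\ne A}\sum_\alpha c^\alpha_{AB}K_\alpha(y_B-y_A),\qquad b\in\mathbb R^k, \tag{5.1}$$

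is therefore attainable.

The Jacobian of (5.1) at $0$ can be any matrix $\mathsf A$. For distinct $A,B\ge1$,

$$\big(\partial_B\mathcal V_A,\ \partial_A\mathcal V_B\big)(0)=\sum_\alpha c^\alpha_{AB}\big(K'_\alpha(0),K'_{-\alpha}(0)\big),$$

and by (L1) this pair is arbitrary. This is the step at which the even component removes reciprocity. Bridges to the reference then set the diagonal entries, again by (L1).

Multiply these weights by a small $\delta>0$. For each $A$ in a chosen set $\mathcal J$, add the combination $K$ of (L2) between $A$ and the reference, and put $c_*=K''(0)/2$. Given a vector $b^0$, choose $b$ so that $\mathcal V(0)=\delta^2b^0/c_*$. Set $y=\delta p/c_*$ and divide the resulting field for $p$ by $\delta$. As $\delta\to0$, it converges in $C^1$ on bounded sets to

$$\dot p_A=b^0_A+(\mathsf Ap)_A+\mathbb 1_{A\in\mathcal J}\,p_A^2. \tag{5.2}$$

Thus every system (5.2) is approximated, on any bounded set and with arbitrarily small step, by the reduced map of a network.

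### 5.2 Arbitrary vector fields

We now prove Theorem 1, with $g_0=h_0/T$, and the positive part of Theorem 2.

Let $\varsigma(t)=\frac12(1-\sqrt{1-4t})$, which solves $\varsigma=t+\varsigma^2$. Its Taylor coefficients of positive order are Catalan numbers, so none vanishes. Differentiating $\varsigma(\nu\cdot x)$ with respect to $\nu$ at $0$ gives a nonzero multiple of each nonconstant monomial. As in [13], it follows that constants and the functions $\varsigma(\nu\cdot x)$ with $|\nu|\le1/8$ span a dense subspace of $C^1(\mathbb B)$. Choose

$$F_1(x)=b_0+\sum_lb_l\,\varsigma(\nu_l\cdot x)$$

within $\varepsilon/2$ of $F$ and still pointing inward. The system

$$\dot x=\tau\Big(b_0+\sum_lb_lp_l\Big),\qquad\dot p_l=-p_l+\nu_l\cdot x+p_l^2$$

has the form (5.2). In the variables $\zeta_l=p_l-\varsigma(\nu_l\cdot x)$ it reads

$$\dot x=\tau\Big(F_1(x)+\sum_lb_l\zeta_l\Big),\qquad\dot\zeta_l=-\sqrt{1-4\nu_l\cdot x}\;\zeta_l+\zeta_l^2+O(\tau), \tag{5.3}$$

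with the error measured in $C^1$. The square root exceeds $0.7$ near $\mathbb B$.

Take $\varrho$ small, $\tau=\varrho^2$ and $\mathcal U=\{\|\zeta\|_\infty\le\varrho\}$. Choose a network whose reduced map, in the coordinates $(x,\zeta)$, is the identity plus $\eta$ times a field within $\varrho^3$ of (5.3) in $C^1$, with $\eta$ small. This is possible because the smooth change of coordinates alters that field by only $O(\eta)$.

This map sends $\mathcal Q=\mathbb B\times\mathcal U$ into its interior. It satisfies Lemma 5 with $\kappa=\eta/2$ and $\delta=O(\varrho)$. We obtain a second invariant graph $\zeta=\gamma_2(x)$ with $\|\gamma_2\|_{C^1}=O(\varrho)$, on which

$$x\mapsto x+\eta\tau\,\big(F_1(x)+O(\varrho)\big)\qquad\text{in }C^1.$$

For small $\varrho$, composing the two graphs gives the required embedding $\iota$, with step $\eta\tau$.

Finally, let $\mathcal N$ consist of the states with $(x,\zeta)\in\mathcal Q$ and $\|\tilde u-\gamma(y)\|\le\varrho'$. For small $\varrho'$, (3.4) and continuity show that $\mathcal N$ is mapped into its interior. Orbits in $\mathcal N$ approach the first graph exponentially, so their $y$-coordinates obey the reduced map up to exponentially decaying errors. Inequality (3.4) for $\gamma_2$ then gives exponential approach to $\iota(\mathbb B)$. Up to a common shift these orbits stay in the box, so neighbors never coincide. ∎

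### 5.3 Obstructions in the phase model

Suppose (U) fails. Since

$$\int_0^Ta=2\big(H(T^-)-H(0^+)\big)\le0, \tag{5.4}$$

either $a\le0$ everywhere or $H_{even}$ is constant.

If $a\le0$, the divergence of (2.4), which is $-\sum_{\text{edges}}a(\theta_j-\theta_i)$, is nonnegative wherever neighbors have distinct phases. The same holds modulo rotation. Hence $\Phi$ cannot reduce the volume of $\mathcal N$. But a nonempty compact proper subset of a torus that is mapped into its own interior must lose volume. No target is realized.

If $H_{even}\equiv c$, we use the classical gradient argument [8]. Orient the edges and represent their phase differences $\phi_{ij}$ in $(0,T)$. On a connected graph, the linear function $c\sum_i(\deg i-\overline{\deg})\theta_i$ is a linear combination $\mathsf l$ of edge differences. Modulo rotation, (2.4) is the negative gradient flow of

$$\sum_{\text{edges}}\int_{T/2}^{\phi_{ij}}H_{odd}(s)\,ds-\mathsf l(\phi).$$

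Every $\omega$-limit point in $\mathcal N$ is therefore fixed by $\Phi$. Now take the planar target $F(x)=(\frac14-|x|^2)x+x^\perp$. For small $\varepsilon$, the map $x+\eta\tilde F(x)$ sends the annulus $\frac14\le|x|\le\frac34$ into itself and has no fixed point there. This contradiction completes the proof of Theorem 2. ∎

### 5.4 Even component of the resonate-and-fire model

We now prove Theorem 3. On $(0,T)$, the function $\bar v-v_{eq}$ is a combination of $e^{(-\lambda\pm i)t}$. By the adjoint equation, $Z_v$ is a combination of $e^{(\lambda\pm i)t}$. The first is nonzero by transversality. The second is nonzero because otherwise the adjoint equation would force the whole PRC to vanish.

For $k\ne0$, the Fourier coefficients of (2.3) are

$$\hat H_k=\widehat{(Z_v)}_{-k}\,\big(\hat{\bar v}_k+M/T\big).$$

Each factor is a rational function of $k$ that is not identically zero. Hence $\hat H_k\ne0$ for all large $k$, and $H$ is not constant.

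Splitting the integral (2.3) at $t=T-\phi$, as in [3], shows that $H'$ has the form

$$H'(\phi)=e^{-\lambda\phi}\big[(c_1+c_2\phi)\cos\phi+(c_3+c_4\phi)\sin\phi\big].$$

This is an exponential polynomial with exponents $-\lambda\pm i$, while $H'(T-\phi)$ has exponents $\lambda\pm i$. Since $\lambda>0$ and $H'\not\equiv0$, the two functions are linearly independent. Neither $H_{even}$ nor $H_{odd}$ is constant, which proves (a).

For $M=0$, the function $H$ is continuous on the circle, so $\int_0^Ta=0$. Since $a\not\equiv0$, it takes both signs. This persists for small $M$, which proves (b).

With hard reset, $Z_v(T-\phi)=e^{-\lambda\phi}\cos\phi/\dot{\bar v}(T^-)$ [3]. The spike therefore contributes

$$-\frac{Me^{-\lambda T}}{T\,\dot{\bar v}(T^-)}\big[\sin T+\lambda(e^{\lambda T}+\cos T)\big]$$

to $a(0^+)$. Under the hypotheses of (c), $a(0^+)>0$ for all $M>0$. Moreover, $H(0^+)-H(T^-)$ is a positive multiple of $1-e^{-\lambda T}\cos T>0$. By (5.4), $a$ is negative somewhere, which proves (c). ∎

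## 6 Discussion

### 6.1 Pairs and networks

Adding an arbitrarily small nonconstant even component to a smooth, nonzero odd interaction function leaves the phase difference of a symmetric pair unaffected. By Theorem 2, it changes the class of networks from gradient systems to a universal class. The analysis of pairs, which remains a standard tool for hybrid neurons [3, 4], thus cannot by itself limit the attractors of larger networks.

For resonate-and-fire cells, Theorem 3(a) shows that the gradient case never occurs. The even component is nonconstant even on the curve of zero reset-induced shear identified in [3]. Our results concern designed graphs, so they do not conflict with the suggestion there that small even components average out in random networks.

### 6.2 Scope of the construction

The coordinates of the target are rescaled mean phases of assemblies relative to a reference. Their motion is slow and of small amplitude, and the attraction we prove is local. Synchrony or other attractors may coexist with it. We have not estimated $\Delta$, $g_0$, the number of cells, or the tolerance to noise and heterogeneity.

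The converse is proved only for phase models, and only for states in which neighbors are never in phase. We make no claim about spiking networks for which (U) fails, such as those with a spike strong enough to make $H_{odd}$ monotone.

Large expanders also cannot be laid out in tissue at bounded density with connections of bounded length. Whether universality survives that spatial constraint is a natural next question.

## Appendix A

### A.1 Locality of implicit functions

We write $C^{2,1}$ for functions with Lipschitz second derivatives.

**Lemma 9.** *Let $\mathcal F$ be a rule in variables $(z_j,X_j)$ that range over fixed balls of Banach spaces, with the ball for $X_j$ centered at $0$. Suppose that $\mathcal F_{i,0}=0$ and $\|\mathcal F_{i,R}\|_{C^{2,1}}\le(Cg)^R$ for $R\ge1$. For small $g$, uniformly in the graph, the equation $X=\mathcal F(z,X)$ has a unique solution $X(z)$. It satisfies*

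$$\|X_{i,R}\|_{C^2}\le(C'g)^R,\qquad\|X_i-\mathcal F_{i,1}(\cdot,0)\|_{C^2}=O(g^2).$$

*Proof.* The map is a contraction in the supremum norm. Implicit differentiation gives $\|X\|_{C^2}=O(g)$, and substituting this into the equation gives the second estimate.

Let $X$ and $\tilde X$ be the solutions on $B_R(i)$ and $B_{R-1}(i)$. For $1\le k\le R$, let $e_k$ be the maximum of $\|X_j-\tilde X_j\|_{C^2}$ over $j\in B_{R-k}(i)$. For such $j$, the functions $\mathcal F_{j,l}$ with $l<k$ are the same in both graphs. Subtracting the equations gives

$$e_k\le C_1\sum_{l=1}^{k-1}(Cg)^le_{k-l}+C_1(Cg)^k.$$

By induction, $e_k\le(C'g)^k$ with $C'=C(1+C_1)$. Take $k=R$. ∎

### A.2 Smoothness across simultaneous spikes

Let $\chi(\rho)$ be the asymptotic phase of the threshold point $x_T+(0,\rho)$, with $\chi(0)=0$. It is smooth by (C). Describe the times and positions of two consecutive spikes of cell $i$ by

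$$t_i^1=T-\varphi_i-\theta_i+\chi(\rho_i),\qquad x_i^1=x_T+(0,\rho_i),$$

$$t_i^2=2T-\varphi_i-\theta_i'+\chi(\rho_i'),\qquad x_i^2=x_T+(0,\rho_i').$$

An isolated cell has $\theta_i'=\theta_i$ and $\rho_i'=\Lambda\rho_i+O(|\rho_i|^2)$. Let $X_i$ be the deviation of $(x_i(0),\theta_i',\rho_i')$ from the values for an isolated cell with first spike $(\theta_i,\rho_i)$. Restrict to $|\theta_i|\le r$ and $|\rho_i|,|X_i|\le r'$, with $r'$ small. The spike times of distinct cells within graph distance three are then at least $4r$ apart.

Given these variables, solve (2.1) with prescribed additive *kicks*. At time $t_j^s$, for $s=1,2$, add $\mathcal R(x_j^s)-x_j^s$ to cell $j$ and $gMe$ to each of its neighbors. Define the mismatch

$$\mathcal E_i=\big(x_i(t_i^s-)-x_i^s\big)_{s=1,2}.$$

**Lemma 10.** *For small $g$ and all $R\ge1$, $\|\mathcal E_{i,R}\|_{C^{2,1}}\le(Cg)^R$, uniformly over admissible graphs.*

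*Proof.* **Fixed order.** Fix an order of the kicks in $B_R(i)$, and let $n_R$ be the number of cells in that ball. The mismatch is a composition of flows and translations. It is analytic in $g$, the initial states, the cells' own kick vectors and the kick times, regarded as independent variables.

There are constants $c,g_1>0$, independent of the graph, such that this composition stays bounded and holomorphic when $|g|\le g_1$ and each of the other variables moves by a complex amount at most $c/n_R$. Indeed, the $O(n_R)$ flow durations then change by a total of $O(c)$, and each cell receives at most $2(\Delta+1)$ kicks. Gronwall's inequality in the supremum norm keeps every cell within $O(c+g_1)$ of its real uncoupled path.

By induction in the variational equations, the coefficient of $g^k$ in $x_i$ depends only on $B_k(i)$. Thus $\mathcal E_{i,R}$ vanishes to order $R$ at $g=0$. The Schwarz lemma and Cauchy's estimates bound its derivatives up to order three by

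$$C\,n_R^3\,(g/g_1)^R\le(C'g)^R.$$

The independent variables are smooth functions of $(\theta_j,\rho_j,X_j)$, cell by cell, so a bound of the same form holds in those coordinates.

**Changes of order.** It remains to show that the formulas for adjacent orders agree through second derivatives where two times coincide. This can happen only for cells at distance at least four.

Suppose first that a kick passes the time at which cell $i$ is read. The kick is supported at distance at least three from $i$, so it leaves $x_i$, $\dot x_i$ and $\ddot x_i$ unchanged at that moment. The two formulas differ by $O(\delta^3)$, where $\delta$ is the difference of the times.

Suppose next that the kicks $\mathsf k_j$ and $\mathsf k_l$ of cells $j$ and $l$ change order. Let $\mathsf S_\delta$ be the flow of (2.1). The two formulas differ only in the order of composition of $\mathsf k_j$ and

$$\tilde{\mathsf k}_l=\mathsf S_{-\delta}\circ\mathsf k_l\circ\mathsf S_\delta.$$

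The difference $\xi$ between the trajectories with and without the kick $\mathsf k_l$ satisfies

$$\dot\xi_b=f(x_b+\xi_b)-f(x_b)+g\sum_{b'\sim b}\big(e\cdot(\xi_{b'}-\xi_b)\big)\,e.$$

At the time of the kick, $\xi$ is supported in $B_1(l)$. At that time $\dot\xi$ depends only on states in $B_1(l)$ and is supported in $B_2(l)$, while $\ddot\xi$ depends only on states in $B_2(l)$. The velocities of cells in $B_1(l)$ also depend only on states in $B_2(l)$.

Consequently the expansion of $\tilde{\mathsf k}_l(x)-x$ through order $\delta^2$ depends only on states in $B_2(l)$. The translation $\mathsf k_j$ is supported in $B_1(j)$, which is disjoint from $B_2(l)$. The two maps therefore commute up to $O(\delta^3)$.

In both cases the 2-jets agree. Multiple coincidences are handled by successive transpositions. The pieces thus join to a $C^2$ function, and their third derivative bounds give the $C^{2,1}$ estimate. ∎

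### A.3 Proof of Proposition 4

The isolated-cell mismatch $\mathcal E_{i,0}$ vanishes at $X_i=0$. Its derivative in $X_i$ is block triangular. One diagonal block is the linearized flow up to the first spike, and the other is invertible because the threshold crossing is transversal. For small $r'$, the mismatch therefore has a smooth local inverse $\mathcal S_i$ in $X_i$, with uniform bounds. The equations $\mathcal E=0$ become

$$X_i=\mathcal S_i\Big(\theta_i,\rho_i;\,-\sum_{R\ge1}\mathcal E_{i,R}\Big).$$

By Lemma 10, the right side satisfies the hypotheses of Lemma 9. We obtain a unique solution $X=O(g)$.

This solution is a true network trajectory. Its prescribed kicks are the correct resets. Near its own spike, each cell receives no other kick and crosses threshold transversally. At other times it stays away from $\mathcal T$, because it is close to the isolated cycle.

Conversely, any nearby true trajectory solves the same equations with $X=O(g)$. The map from $(\theta,\rho)$ to $x(0)$ is an $O(g)$ perturbation, in $C^1$, of a cellwise diffeomorphism. Thus $(\theta,\rho)$ are local coordinates, and the map to $(\theta',\rho')$ can be iterated. Time translation and pullback under coverings send trajectories to trajectories, so uniqueness gives the two symmetries.

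At $\rho=0$, the first-order change in the asymptotic phase of cell $i$ between its spikes is the integral of $Z_v$ against the coupling current, kicks included [19]. By (2.3), this is $gTP_i(\theta)$. The first-order coefficient for general $\rho$ is smooth with uniform bounds, since it involves only $B_1(i)$, where the firing order is fixed.

Set $\rho=\sqrt g\,\sigma$. Lemma 9 now gives, in $C^2$,

$$\theta'=\theta+gT\,\big[P(\theta)+O(\sqrt g)\big],\qquad\sigma'=\Lambda\sigma+O(\sqrt g).$$

The terms $E_{i,0}$ and $E_{i,1}$ are thus $O(\sqrt g)$. For $R\ge2$, Lemma 9 bounds $E_{i,R}$ by $C^Rg^{R-1}$. This proves (3.3).

For the phase model, apply Lemma 9 with $g=h$ to the equations

$$X_i(s)=h\int_0^sP_i\big(\theta+X(s')\big)\,ds',\qquad X_i\in C[0,1].$$

The time-$h$ map is $\theta+X(1)$, and the same conclusions follow. ∎

### A.4 Proof of Lemma 5

Precompose $p$ and $Y$, in the variable $x$, with a smooth radial 1-Lipschitz map that is the identity on $\mathcal K$ and takes values in a slightly larger ball. The hypotheses then hold for all $x$.

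Let $\gamma$ be $2\delta$-Lipschitz with values in $\mathcal U$. The map $x\mapsto x+p(x,\gamma(x))$ differs from the identity by a $2\kappa\delta$-Lipschitz map, so it is a bijection. The image of the graph of $\gamma$ is the graph of a function $\gamma^+$ with Lipschitz constant at most

$$\frac{\kappa\delta+2\delta(1-\kappa)}{1-2\kappa\delta}\le2\delta.$$

Comparing the images of $(x,u)$ and $(x,\gamma(x))$ gives

$$\|u'-\gamma^+(x')\|\le(1-\kappa+2\kappa\delta^2)\|u-\gamma(x)\|.$$

Hence $\gamma\mapsto\gamma^+$ is a contraction in the supremum norm, and its fixed point satisfies (3.4). The values of the fixed point are values of $Y$, so they lie in the interior of $\mathcal U$.

On slopes $\mathsf P$ of norm at most $2\delta$, the induced map is

$$\mathsf P\mapsto(\partial_xY+\partial_uY\,\mathsf P)(I+\partial_xp+\partial_up\,\mathsf P)^{-1}.$$

It contracts by a factor at most $(1-\kappa/2)/(1-2\kappa\delta)<1$. By the fiber contraction theorem [7], the iterates of a constant graph converge in $C^1$. ∎
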